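# Isotropic Rounding of Symmetric Polytopes in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider polytopes in $\mathbb R^n$ given explicitly by $m$ constraints, and count operations on real numbers at unit cost. We prove three results.

1. The covariance of an origin-symmetric polytope can be estimated within 1%, in every direction, in $m^{2+o(1)}n^{\omega-2}$ expected operations (Section 5). Here $\omega$ is the matrix multiplication exponent. For $m=O(n)$ the bound is $n^{\omega+o(1)}$, the best known time for solving one dense linear system.
2. For any polytope of polynomial aspect ratio, symmetric or not, the same time suffices once polylogarithmically many independent uniform points are supplied (Section 4). The empirical covariance needs at least $n$ points.
3. On any symmetric convex body of polynomial aspect ratio, a proximal sampler with learned step covariances converges from the origin in $O(\log^2 n)$ steps. Every step ellipsoid fits inside an $n^{o(1)}$ dilate of the body (Section 5).

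## Contents

1. Introduction
2. Preliminaries
3. Overview
4. General Polytopes: Covariance from a Few Samples
5. The Symmetric Case

Appendix A. Sampling a Restricted Gaussian

## 1 Introduction

Isotropic rounding asks for coordinates in which the uniform law on a convex body has covariance close to the identity. It is the first phase of the standard algorithms for sampling and volume. The manuscript [ACO26] rounds symmetric bodies with $\tilde O(n^3)$ membership queries, and [LPST26] extends this bound to all convex bodies.

The cubic count is the product of two quantities: $n$ samples for an empirical covariance, and $n^2$ queries per sample. For this reason [ACO26] regards it as the natural limit of sampling-based methods, unless the model changes or the sampling bottleneck is avoided.

For an explicit polytope, each query is a matrix-vector product, so answering the queries one at a time takes $\tilde O(mn^3)$ operations. We show that for symmetric polytopes the whole computation costs about as much as forming the Gram matrix of the constraints. Write $C_\mu$ for the covariance of a law $\mu$, and $C_K$ for that of the uniform law on $K$.

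**Theorem 1.** *Fix $c>0$. Given $A\in\mathbb R^{m\times n}$ of rank $n$ and $\varepsilon\in[1/m,1/2]$, let $K=\{x:\|Ax\|_\infty\le1\}$. A randomized algorithm computes, with probability at least $1-m^{-c}$, a matrix $\widehat C$ such that*
$$(1-\varepsilon)C_K\preceq\widehat C\preceq(1+\varepsilon)C_K .$$
*It uses $m^{2+o(1)}n^{\omega-2}\varepsilon^{-O(1)}$ real operations in expectation. On the same event it can then generate independent points within total variation distance $m^{-c}$ of uniform, in $m^{2+o(1)}$ expected operations each.*

The bound does not depend on the conditioning of $A$. If $A$ is square, then $C_K=\frac13(A^\top A)^{-1}$, so $\widehat C$ is a preconditioner that solves $Ax=b$ in $O(n^2)$ operations per digit. An exponent below $\omega$ in Theorem 1 would therefore give a faster solver for dense linear systems.

The first ingredient removes the factor $n$ between sampling and covariance estimation. It does not use symmetry.

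**Theorem 2.** *Fix $c>0$. Let $K\subset\mathbb R^n$ be a bounded, full-dimensional polytope given by $m$ inequalities, and let $\mu\propto e^{-q}1_K$ for a given convex quadratic $q$. Suppose $\kappa\ge1$ and a matrix $N_0$ with $N_0\preceq C_\mu\preceq\kappa N_0$ are known. Given $\varepsilon\in(0,1/2]$ and $\varepsilon^{-4}\log^{O(1)}(m\kappa/\varepsilon)$ independent samples from $\mu$, a randomized algorithm computes $\widehat C$ with*
$$(1-\varepsilon)C_\mu\preceq\widehat C\preceq(1+\varepsilon)C_\mu .$$
*It succeeds with probability at least $1-m^{-c}$ and uses $m^{2+o(1)}n^{\omega-2}\big(\varepsilon^{-1}\log(m\kappa)\big)^{O(1)}$ real operations.*

For the uniform law on a body between balls of radii $r$ and $R$, one may take $N_0=r^2I/(n+1)^2$ and $\kappa=(n+1)^2R^2/r^2$ [KLS95].

The second ingredient supplies the samples. Let $\mu_{y,\Sigma}$ be the Gaussian $N(y,\Sigma)$ conditioned on $K$. A *proximal step* with covariance $\Sigma$ takes a point $x$, draws $y\sim N(x,\Sigma)$, and returns a sample of $\mu_{y,\Sigma}$. Let $B$ be the Euclidean unit ball.

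**Theorem 3.** *Fix $c>0$. Let $K=-K$ be a convex body in $\mathbb R^n$ with $B\subseteq K\subseteq\sqrt m\,B$, where $m\ge n$. Suppose we can sample the laws $\mu_{y,\Sigma}$ and estimate their covariances within a factor $2$. Then* LearnSteps *(Figure 3) outputs $\Sigma_0,\dots,\Sigma_{T-1}$, with $T=O(\log^2m)$, such that*
$$B\subseteq\Sigma_k^{1/2}B\subseteq m^{o(1)}K\qquad\text{for all }k .$$
*With probability at least $1-m^{-c}$, the proximal steps with these covariances carry the origin to a law within total variation distance $m^{-c}$ of uniform.*

These results have three limits. They do not improve the membership-query complexity of rounding. For asymmetric polytopes, Theorem 2 needs samples from another source and does not locate the centroid. Finite precision is not analyzed.

### 1.1 Rounding and Sampling Polytopes

Randomized volume computation began with [DFK91]. Rounding by empirical covariances was developed in [LV06, JLLV26, KV25], and Gaussian cooling in [CV18]. The paper [LPST26] proves that $\tilde\Theta(n^3)$ membership queries are necessary and sufficient when the output must also center the body. Its lower bound hides a direction in the centroid.

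For explicit polytopes, Mangoubi and Vishnoi [MV19] reduce the cost of a step by checking distant facets rarely, and [JLLV26] batches steps with fast matrix multiplication. Another line of work uses barrier functions [KN12, LV18]. The latest result in that line, by Gu, Shi, Tian and Yang [GSTY26], draws one point from any polytope in $\tilde O(m^2n^{\omega-1})$ operations. For symmetric polytopes, Theorem 1 finds the entire covariance in less time than this, by a factor $n/m^{o(1)}$.

### 1.2 Sources of the Techniques

Section 4 starts from the covariance formula of Helffer and Sjöstrand [HS94]. It uses the proximal sampler [LST21, CCSW22] and the forward-backward martingale decomposition of [NPSS06]. Its recursion extends the idea of [MV19] that distant facets can be ignored for a while.

Section 5 follows [ACO26] in using symmetry to obtain a polylogarithmic schedule of matrix-valued Gaussians. Lemma 5.1 is modeled on the comparison between $D_{\rm sym}$ and $q_{\rm sym}$ in that manuscript. Applying a Poincaré inequality to the gradient of an even function goes back to [CFM04], and its use for the decay of Fisher information goes back to [BBN03]. Lemma 5.2 combines Eldan's third-moment bound [Eld13] with the symmetrization argument of Huang and Tropp [HT21].

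Appendix A uses the dynamics of Pakman and Paninski [PP14], with a randomized reflection. Its analysis adapts the transport argument of Lu [Lu26]; see also [MW26, MSWW26].

## 2 Preliminaries

**General notation.** We write $M\approx_\alpha M'$ when $\alpha^{-1}M'\preceq M\preceq\alpha M'$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $s_-=\max(-s,0)$. The letter $G$ denotes a fresh standard Gaussian vector. A law $\rho$ has *Poincaré matrix* $\Gamma$ if
$$\operatorname{Var}_\rho f\le\mathbb E_\rho\big[\nabla f^\top\Gamma\,\nabla f\big]$$
for all bounded Lipschitz $f$. If $\Gamma=\alpha I$, we say it has Poincaré constant $\alpha$.

Sections 4 and 5 each fix a logarithmic parameter $L$ containing a large constant factor $C_0$. A quantity is *negligible* if it is $e^{-\Omega(L)}$. We choose $C_0$ large enough to absorb the polynomial factors in all union bounds, and assume $m$ is large.

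### 2.1 Computation

Arithmetic, comparisons, elementary functions, and draws of uniform or Gaussian scalars have unit cost. Products, inverses and Cholesky factors of $d\times d$ matrices take $d^{\omega+o(1)}$ operations. An orthonormal basis for the span of $k\ge d$ vectors in $\mathbb R^d$ takes $kd^{\omega-1+o(1)}$ operations [BH74, IMH82]. It is known that $\omega<2.372$ [ADV+25], and the preprint [OAI26] gives $\omega\le9/4$. No particular value is needed here.

### 2.2 Standard log-concave facts

We need Letwin's bound toward the KLS conjecture [Let26].

**Fact 2.1.** *There is $\psi=O(\sqrt{\log m})$, with $\psi\ge1$, such that every log-concave law $\mu$ in dimension at most $m$ has Poincaré matrix $\psi C_\mu$.*

The next facts are classical; see [LV07, BGL14].

**Fact 2.2.**

1. *Let $\mu\propto e^{-V}$, where $V-|x|^2/(2\alpha)$ is convex and may take the value $+\infty$. Then $\mu$ has Poincaré constant $\alpha$, its unit linear functionals are subgaussian with variance proxy $\alpha$, and $W_2^2(\rho,\mu)\le2\alpha\,\mathrm{KL}(\rho\|\mu)$.*
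2. *A nonnegative log-concave variable $r$ satisfies $\mathbb P(r\le t)\le t/\mathbb Er$ and $\operatorname{Var}r\le(\mathbb Er)^2$, and has exponential tails at scale $\mathbb Er$.*
3. *If $\mu,\nu$ are log-concave and $\mathrm{TV}(\mu,\nu)\le\eta$ with $\eta$ small, then $C_\mu\approx_{1+O(\eta^{1/4})}C_\nu$.*

For part 3, couple an independent pair from $\mu$ with an independent pair from $\nu$. Apply Hölder's inequality to a linear functional of the two differences, and use the equivalence of fourth and second moments.

We use the Helffer–Sjöstrand formula in variational form.

**Fact 2.3.** *Let $\nu\propto e^{-|x|^2/2-W}$, where $W$ is convex with Lipschitz gradient, and let $H=\nabla^2W$. For every unit vector $u$,*
$$1-u^\top C_\nu u=\inf_{F:\mathbb R^n\to\mathbb R^n}\mathbb E_\nu\big[\,|F-u|^2+F^\top HF+\|\nabla F\|_F^2\,\big].\tag{2.1}$$
*For any positive semidefinite field in place of $H$, the infimum may be restricted to $|F|\le1$.*

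*Proof.* For smooth $W$, [HS94] gives $u^\top C_\nu u=\langle u,(I+H+\nabla^*\nabla)^{-1}u\rangle_{L^2(\nu)}$, which is (2.1). Projecting the values of $F$ onto the unit ball increases none of the three terms. With this restriction, (2.1) extends to Lipschitz gradients by mollification: the potentials converge uniformly and the Hessians converge in $L^1(\nu)$. ∎

## 3 Overview

### 3.1 Covariance from a Few Trajectories

One sample contributes a rank-one matrix of norm about $n$ to an empirical covariance. This is why $n$ samples are needed.

Formula (2.1) gives a different estimator. Run a short random walk, and multiply together one contraction for each contact with a facet. The product has norm at most $1$, and its mean approximates the local covariance. Hence polylogarithmically many products suffice.

The walk has about $m^2$ steps, so the product must be computed with care. During $\ell$ steps a normalized slack moves by about $\sqrt\ell/m$. After a small random shift of the facets, only about $\sqrt\ell$ of them lie that close to a typical point. A block of $\ell$ steps therefore acts nontrivially only on a subspace of dimension about $\sqrt\ell$, and is Gaussian on the complement. Divide and conquer computes both the walk and the product in about $\ell^{\omega/2}$ operations.

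### 3.2 Learning the Step Covariance

Suppose the current law and the target are both even, and the step covariance dominates the Poincaré matrix of the *current* law. We show that a proximal step then removes a $1/O(\log m)$ fraction of the relative entropy. The covariance of the target does not enter.

It remains to keep the step covariance ahead of the current law. That law is a mixture of the restricted Gaussians $\mu_{y,\Sigma}$, and almost all of them have the same covariance up to a factor $m^{o(1)}$. We estimate one of these covariances by Theorem 2, inflate it, and use it for the next step.

Because $K$ is symmetric, the covariance ellipsoid of any law on $K$ lies inside $K$. This makes each step cheap for a billiard sampler.

## 4 General Polytopes: Covariance from a Few Samples

This section proves Theorem 2. Set
$$L=C_0\log\frac{m\kappa}{\varepsilon},\quad \gamma=\frac{\varepsilon^2}{L^4},\quad D=\frac{L^4}{\varepsilon},\quad \eta=\frac{\varepsilon^4}{L^{13}},\quad \sigma=\frac{\eta^2}{mL^2},\quad h=\frac{\gamma^2\sigma^2}{DL^3}.$$
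Thus $1/h=m^2(L/\varepsilon)^{O(1)}$.

Write $K=\{x:r_i(x)\ge0\text{ for all }i\}$, where $r_i(x)=b_i-a_i\cdot x$ and $a_i\ne0$. Divide each $r_i$ by its average over $L$ samples. By Fact 2.2, except with negligible probability we now have $\mathbb E_\mu r_i\in[1/2,2]$, and hence
$$\mu(r_i\le t)\le2t,\qquad a_i^\top C_\mu a_i\le4.\tag{4.1}$$

### 4.1 Random Soft Walls

Many nearly identical facets could all be close to one point. Heavy-tailed shifts prevent this. Draw independent $\beta_i$ with $\mathbb P(\beta_i\ge t)=\sigma/t$ for $t\ge\sigma$, and define
$$s_i=r_i-\beta_i,\qquad W=\frac1{2\sigma^2}\sum_i(s_i)_-^2,\qquad\nu\propto e^{-q-W}.$$
Let $n_t(x)=\#\{i:s_i(x)\le t\}$. Call $x$ *good* if $n_t(x)\le180Lt/\sigma$ for all $t\ge\sigma$.

**Lemma 4.1.** *With probability at least $1-2\eta$ over the shifts, $\mathrm{TV}(\mu,\nu)\le2\eta$ and the points that are not good have negligible $\nu$-measure.*

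*Proof.* Let $Z(\xi)=\int e^{-q}1[r_i\ge-\xi_i\ \forall i]$ and $Z=Z(0)$. By Prékopa's theorem, $\log Z(\xi)$ is concave. For $\xi\ge0$, (4.1) gives $Z(-t\xi)\ge(1-2t\sum\xi_i)Z$. Letting $t\downarrow0$ and using concavity, we obtain $Z(\xi)\le Ze^{2\sum\xi_i}$.

Put $W_0=\sum_i(r_i)_-^2/(2\sigma^2)\le W$. For independent $\xi_i\ge0$ with $\mathbb P(\xi_i>t)=e^{-t^2/(4\sigma^2)}$,
$$\int e^{-q-W_0/2}=\mathbb EZ(\xi)\le Ze^{O(m\sigma)}\le(1+\eta)Z.\tag{4.2}$$
Also
$$\mathbb E_\beta\,\mu(W>0)\le\sum_i\mathbb E\min(1,2\beta_i)=O(m\sigma L)\le\eta^2 .$$
So $\mu(W>0)\le\eta$ with probability at least $1-\eta$. In that case the two unnormalized densities agree on a set of mass at least $(1-\eta)Z$. Together with (4.2), this gives the bound on total variation.

Fix $t\ge\sigma$ and $x$. For each $i$,
$$\mathbb P(s_i\le-\sigma)\ge\frac{\sigma}{3t}\,\mathbb P(s_i\le t).$$
Indeed, if $r_i\le2t$, the left side is at least $\sigma/(3t)$. If $r_i>2t$, the ratio of the two probabilities is $(r_i-t)/(r_i+\sigma)\ge1/3$. With $\lambda=\sigma/(30t)$ it follows that
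$$\mathbb E\big[e^{-(s_i)_-^2/(4\sigma^2)}e^{\lambda1[s_i\le t]}\big]\le1-\tfrac15\mathbb P(s_i\le-\sigma)+2\lambda\,\mathbb P(s_i\le t)\le1 .$$
Multiply over $i$, use $W\ge W/2+W_0/2$, and integrate over $x$. By (4.2),
$$\mathbb E_\beta\int e^{-q-W+\lambda n_t}\le2Z .$$
Hence $\mathbb E_\nu e^{\lambda n_t}\le3e^L$, outside a further event of probability $e^{-L}$. This gives $\nu(n_t>90Lt/\sigma)\le3e^{-2L}$.

Take a union bound over $t=2^j\sigma\le m\sigma$. Other values of $t$ follow by monotonicity or from $n_t\le m$. ∎

From now on, fix shifts for which Lemma 4.1 holds. For $N\succ0$ and $X\sim\nu$, let $Y=X+N^{1/2}G$ and
$$\mathsf M(N)=\mathbb E\operatorname{Cov}(X\mid Y).$$

**Lemma 4.2.** *If $N\succeq uC_\nu$ with $u>0$, then $\dfrac{u}{u+\psi}C_\nu\preceq\mathsf M(N)\preceq C_\nu$.*

*Proof.* The upper bound is the law of total variance. For the lower bound, use coordinates with $N=I$, so that $\nu$ has Poincaré constant $P=\psi/u$.

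For a function $g$, let $\bar g(x)=\mathbb Eg(x+G)$. Gaussian integration by parts gives $|\nabla\bar g(x)|^2\le\operatorname{Var}g(x+G)$. Hence
$$\operatorname{Var}\bar g(X)\le P\big(\operatorname{Var}g(Y)-\operatorname{Var}\bar g(X)\big).$$
So $g\mapsto\bar g$ has squared norm at most $P/(1+P)$ on mean-zero functions. The same holds for its adjoint $f\mapsto\mathbb E[f(X)\mid Y]$. Apply this to linear $f$. ∎

### 4.2 Covariance as an Average of Products

Fix $N$ with $a_i^\top Na_i\le D$ for all $i$, and condition on $Y$. Choose coordinates in which $(\nabla^2q+N^{-1})^{-1}$ is the identity. In these coordinates $I\preceq N$. After a translation, the conditional law of $X$ is
$$\nu_Y\propto e^{-|x|^2/2-W(x)},\qquad\text{with }|a_i|^2\le D .$$

The Hessian of $W$ is $H(x)=\sigma^{-2}\sum_{i:s_i(x)<0}a_ia_i^\top$. At good points, $\|H\|\le b:=180LD/\sigma^2$. Note that $bh=180\gamma^2/L^2$. Let $H'=H\cdot1[\|H\|\le b]$.

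Let $P$ be the proximal chain for $\nu_Y$. From $X_j$ it draws $Z_j=X_j+\sqrt hG$, and then draws $X_{j+1}$ with density proportional to $\nu_Y(x)e^{-|x-Z_j|^2/(2h)}$. The chain is reversible, and $0\preceq P\preceq I$ as an operator. Start it at $X_0=X$, so that it is stationary.

Draw $\tau$ independently with $\mathbb P(\tau=k)=h(1+h)^{-k}$ for $k\ge1$. With $h'=h/(1+h)$, define
$$J=(I+h'H'(X_0))^{-1}\cdots(I+h'H'(X_{\tau-1}))^{-1}.$$
Then $\|J\|\le1$.

**Lemma 4.3.** $\|\mathbb EJ-\mathsf M(N)\|\le\gamma/2$.

*Proof.* Condition on $Y$ and fix a unit vector $u$. Let $Q$ denote multiplication by $(I+h'H')^{-1}$. The Neumann series gives
$$\Big(I+H'+\frac{I-P}h\Big)^{-1}=\sum_{k\ge1}\frac{h}{(1+h)^k}(QP)^{k-1}Q .$$
So $\mathbb E[J\mid Y]$ is symmetric, and $1-u^\top\mathbb E[J\mid Y]u=\min_F\mathsf d(F)$, where
$$\mathsf d(F)=\mathbb E\big[|F-u|^2+F^\top H'F\big]+\mathcal E(F)/h,\qquad\mathcal E(F)=\langle F,(I-P)F\rangle .$$
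Let $\mathsf c(F)$ be the same expression with $\mathbb E\|\nabla F\|_F^2$ in place of $\mathcal E(F)/h$.

Put $\widehat F(Z_0)=\mathbb E[F(X_0)\mid Z_0]$. Then $\mathcal E(F)=\mathbb E|F(X_0)-\widehat F(Z_0)|^2$. By Fact 2.2 this is at most $h\,\mathbb E\|\nabla F\|_F^2$. Thus $\min\mathsf d\le\inf\mathsf c$.

Conversely, let $F$ minimize $\mathsf d$. Since $\mathsf d(0)=1$, we have $\mathcal E(F)\le h$. The field $PF(x)=\mathbb E\widehat F(x+\sqrt hG)$ satisfies
$$h\,\mathbb E\|\nabla PF\|_F^2\le\mathbb E\big|\widehat F(Z_0)-PF(X_0)\big|^2\le\mathcal E(F),\qquad\mathbb E|F-PF|^2\le\mathcal E(F).$$
The triangle inequality gives $\sqrt{\mathsf c(PF)}\le\sqrt{\mathsf d(F)}+\sqrt{(1+b)h}$. Hence
$$\inf\mathsf c\le\min\mathsf d+3\sqrt{(1+b)h}\le\min\mathsf d+\gamma/4 .$$

By Fact 2.3, $\inf\mathsf c$ differs from $1-u^\top C_{\nu_Y}u$ by at most $\mathbb E_{\nu_Y}\|H-H'\|$. The average of this error over $Y$ is at most $mD\sigma^{-2}\,\nu(\text{not good})$, which is negligible. ∎

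### 4.3 Fast Evaluation of the Product

The next lemma shows that slacks move diffusively and that distant walls can be dropped. Probabilities include the randomness of $Y$.

**Lemma 4.4.** *Consider the first $L/h$ steps of the chain.*

1. *Except with negligible probability, every $X_j$ is good, and $|s_i(X_{j+\ell})-s_i(X_j)|\le\sigma\sqrt\ell/2$ for all $i,j,\ell$.*
2. *Suppose step $j$ keeps in $W$ only the terms with $s_i(X_j)\le\sigma$. The law of the trajectory changes by a negligible amount in total variation.*

*Proof.* Each $X_j$ has marginal law $\nu$, so goodness follows from Lemma 4.1.

Let $f=s_i$. Given $X_j$, the variable $d_j=f(X_{j+1})-Pf(X_j)$ is centered and subgaussian with variance proxy $2hD$. To see this, note that $X_{j+1}$ has variance proxy $h$ given $Z_j$. Its conditional mean is a $1$-Lipschitz function of $Z_j$, because the Jacobian is the conditional covariance divided by $h$.

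By reversibility, the same holds in reverse time for $d'_j=f(X_{j-1})-Pf(X_j)$. Since
$$d_j-d_j'=f(X_{j+1})-f(X_{j-1}),$$
an increment over an even number of steps is a forward martingale minus a backward martingale. A single step is the difference of $f(X_{j+1})-f(Z_j)$ and $f(X_j)-f(Z_j)$, each of which is a centered Gaussian of variance at most $hD$. So an increment over $\ell$ steps is subgaussian with variance proxy $O(\ell hD)=O(\ell\sigma^2/L^3)$. A union bound proves part 1.

For part 2, condition on $Y,X_j,Z_j$. Call $i$ *far* if $s_i(X_j)>\sigma$. Let $p$ be the law of $X_{j+1}$ with the far terms dropped, and let $p^*$ be its true law. Let $E$ be the set where all far slacks are nonnegative, and let $E^-$ be the set where they are all at least $\sigma/2$.

On $E$ we have $p^*=\alpha p$ for a constant $\alpha\ge1$. Therefore $\mathrm{TV}(p,p^*)\le p(E^c)$. The set $E$ contains the $\sqrt h$-neighborhood of $E^-$. The Poincaré inequality for $p$, applied to $\min(1,\operatorname{dist}(\cdot,E^-)/\sqrt h)$, gives $p(E^-)p(E^c)\le p(E\setminus E^-)$. Hence
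$$\mathrm{TV}(p,p^*)\le\min\Big(1,\frac{p^*(E\setminus E^-)}{p^*(E^-)}\Big)\le2\big(1-p^*(E^-)\big).$$
By part 1, the right side has negligible expectation along the true chain. Couple the two chains until they first disagree. ∎

---

**Figure 1.** Advance$(S,x,\ell)$

*Input:* a point $x$ in a Euclidean space $U$, a list $S$ of slack functions on $U$, and a number of steps $\ell$.
*Output:* the final point, and the product of the $\ell$ factors as a linear map of $U$.

1. Let $S'=\{s_i\in S:s_i(x)\le2\sigma\sqrt\ell\}$. Compute an orthonormal basis of the span $U'$ of their normals, and rewrite $S'$ in that basis. Split $x=x'+x''$ with $x'\in U'$ and $x''\perp U'$.
2. If $\ell=1$, set $J'=(I+h'H(x'))^{-1}$, with $H$ formed from $S'$. Move $x'$ by one step of the chain on $U'$, using the walls with $s_i(x')\le\sigma$.
3. If $\ell>1$, compute $(x',J_1)\leftarrow$ Advance$(S',x',\lceil\ell/2\rceil)$, and then $(x',J_2)\leftarrow$ Advance$(S',x',\lfloor\ell/2\rfloor)$. Set $J'=J_1J_2$.
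4. With $\theta=(1+h)^{-\ell}$, replace $x''$ by $\theta x''+\sqrt{1-\theta^2}\,G$ on the complement of $U'$. Return $x'+x''$ and $J'\oplus I$.

---

**Lemma 4.5.** *Let $a_i^\top Na_i\le D$ for all $i$. From one sample of $\nu$ we can compute a random symmetric matrix $\widehat M$ with*
$$-N\preceq\widehat M\preceq N,\qquad-\gamma N\preceq\mathbb E\widehat M-\mathsf M(N)\preceq\gamma N,$$
*in $m^{2+o(1)}n^{\omega-2}(L/\varepsilon)^{O(1)}$ operations.*

*Proof.* Draw $Y$ and $\tau$, change coordinates as in Section 4.2, and call Advance with all slacks, the point $X$, and $\ell=\tau$. Return the symmetric part of the product, converted to the original coordinates. Return $0$ instead if $\tau>L/h$ or if some list $S'$ has more than $360L\sqrt\ell$ entries.

*Correctness.* Within a call, every wall in use depends only on the projection onto $U'$. On the complement, the walk is therefore an independent Gaussian autoregression with coefficient $(1+h)^{-1}$ and stationary law $N(0,I)$, and every factor of the product is the identity. Step 4 simulates this exactly.

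On the event in Lemma 4.4(1), a slack discarded in Step 1 stays above $\sigma$ throughout the call. On the same event, the lists obey the size bound and $H=H'$ along the path. By Lemma 4.4(2), the computed product can be coupled to equal $J$ except with negligible probability. Both have norm at most $1$, and $I\preceq N$. So Lemma 4.3 gives the two claims.

*Leaves.* The step in line 2 samples a density in dimension $d=O(L)$. Its potential has Hessian between $I/h'$ and $(1/h'+b)I$, and $bhd\le1$. Except with negligible probability, $O(L)$ gradient steps from $Z_j$ find the mode within distance $\sqrt h$, because a sample lies within $\mathrm{poly}(L)\sqrt h$ of both points.

Rejection sampling from the quadratic lower bound at this approximate mode is exact, and accepts with probability $e^{-O(bh(d+1))}=\Omega(1)$. We cap both loops at $L^2$ iterations and return $0$ if a cap is reached. A leaf thus costs $L^{O(1)}$ operations.

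*Linear algebra.* A call below the root receives $k=O(L\sqrt\ell)$ normals in dimension at most $\min(k,n)$. Its cost is
$$k\min(k,n)^{\omega-1}m^{o(1)}=O(L^2\ell)\,n^{\omega-2}m^{o(1)} .$$
At each depth the values of $\ell$ sum to at most $\tau\le L/h$, and there are $O(L)$ depths. The root and the changes of coordinates cost $m^{1+o(1)}n^{\omega-1}$, which is within the stated bound. ∎

### 4.4 Algorithm and Complexity

---

**Figure 2.** FewSampleCovariance

1. Normalize the slacks and draw the shifts $\beta_i$.
2. For a matrix $N$, let Estimate$(N)$ be the average of $\lceil L/\gamma^2\rceil$ outputs of Lemma 4.5, each using a fresh sample.
3. Let $k_*=\lceil8\psi L\rceil$. For $k=0,\dots,k_*-1$, set $N_{k+1}=N_k+{}$Estimate$(N_k)$.
4. Return Estimate$(4\psi N_{k_*}/\varepsilon)$.

---

*Proof of Theorem 2.* The algorithm uses at most $L^{12}/\varepsilon^4$ samples. By Lemma 4.1, the samples used in Step 2 may be treated as samples of $\nu$, at a cost of $O(1/L)$ in probability.

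Write $C=C_\nu$. By Fact 2.2, $C\approx_{1+O(\varepsilon/L)}C_\mu$. By the matrix Hoeffding inequality [Tro12], whenever Lemma 4.5 applies,
$$-2\gamma N\preceq\text{Estimate}(N)-\mathsf M(N)\preceq2\gamma N$$
except with negligible probability.

Lemma 4.2 gives $N_{k+1}\preceq(1+2\gamma)N_k+C$. Thus $N_k\preceq2k_*C$ for all $k\le k_*$. With (4.1), this verifies the hypothesis of Lemma 4.5 in every call, including the last.

Suppose $N_k\succeq uC$ with $u\le1$. Then Lemma 4.2 gives
$$N_{k+1}\succeq\Big((1-2\gamma)u+\frac u{u+\psi}\Big)C\succeq\Big(1+\frac1{4\psi}\Big)uC .$$
Initially we may take $u=1/(2\kappa)$, so $N_{k_*}\succeq C$.

In the last call, $\mathsf M(N)$ lies between $(1-\varepsilon/4)C$ and $C$, and the error $2\gamma N$ is at most $O(\varepsilon/L)C$. The output is therefore within a factor $1+\varepsilon$ of $C_\mu$ with probability at least $0.9$.

Repeat the algorithm $L$ times, discarding any run that meets a matrix which is not positive definite. Return an output that is within a factor $(1+\varepsilon)^2$ of more than $L/2$ outputs. Except with negligible probability, such an output exists and is within a factor $(1+\varepsilon)^3$ of $C_\mu$. Rescale $\varepsilon$. The operation count follows from Lemma 4.5. ∎

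## 5 The Symmetric Case

Let $K=-K$, and let $\pi$ be its uniform law. In this section
$$L=C_0\log m,\qquad\delta=\frac1{10^5\psi L^2},\qquad\Lambda=2e^{20\sqrt{\psi L}},\qquad\Theta=\frac{22\psi\Lambda^2}{\delta}.$$
By Fact 2.1, $\Theta=\exp(O(\log^{3/4}m))=m^{o(1)}$.

Lemmas 5.1–5.4 describe a single step. We use coordinates in which its covariance is $I$, and assume $K\subseteq\sqrt m\,B$. Write $\mu_y=\mu_{y,I}$ and $C_y=C_{\mu_y}\preceq I$. For a law $\rho$ on $K$, let $\rho_s=\rho*N(0,sI)$, and let $\rho^+=\int\mu_y\,\rho_1(dy)$ be the law after the step.

Call $\rho$ *$\eta$-tight* if it is within total variation distance $\eta$ of a law on $K$ with Poincaré constant $\delta$.

### 5.1 Contraction of Entropy

**Lemma 5.1.** *If $\rho$ is even and $\eta$-tight, then*
$$\mathrm{KL}(\rho^+\|\pi)\le\Big(1-\frac1{5L}\Big)\mathrm{KL}(\rho\|\pi)+10m^2(\eta+e^{-L}).$$

*Proof.* Let
$$\mathsf H(s)=\mathrm{KL}(\rho_s\|\pi_s),\qquad F=\nabla\log(\rho_s/\pi_s),\qquad\mathsf I(s)=\mathbb E_{\rho_s}|F|^2 .$$
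We may assume $\mathsf H(0)<\infty$. Along simultaneous heat flow, the following identities hold; see [Wib25]:
$$\mathsf H'=-\tfrac12\mathsf I,\qquad\mathsf I'=-\mathbb E_{\rho_s}\|\nabla F\|_F^2+2\,\mathbb E_{\rho_s}\big[F^\top(\nabla^2\log\pi_s)F\big].$$
The last term is nonpositive, because $\pi_s$ is log-concave.

The field $sF$ is a difference of two posterior means of laws on $K$, and $s^2\nabla F$ is a difference of two posterior covariances. So $|F|\le2\sqrt m/s$ and $\|\nabla F\|_F\le2m/s^2$.

By symmetry, $F$ has mean zero under $\rho_s$. Moreover, $\rho_s$ is within $\eta$ of a law with Poincaré constant $1+s$. Apply that inequality to the coordinates of $F$. For $s\ge1/2$ we obtain
$$\mathsf I(s)\le(1+s)\,\mathbb E_{\rho_s}\|\nabla F\|_F^2+40m^2\eta/s^2 .$$
Hence $\big((1+s)\mathsf I\big)'\le40m^2\eta/s^2$.

Let $\Delta=\mathsf H(0)-\mathsf H(1)$. Some $s_0\in[1/2,1]$ has $\mathsf I(s_0)\le4\Delta$. Integrating from $s_0$ gives
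$$\mathsf I(s)\le\frac{8\Delta+80m^2\eta}{1+s}\qquad(s\ge1).$$
By convexity of relative entropy, $\mathsf H(s)\le\operatorname{diam}(K)^2/(2s)\le2m/s$. Integrating $\mathsf H'$ over $[1,e^L]$ yields
$$\mathsf H(1)\le2me^{-L}+(4\Delta+40m^2\eta)L .$$
Substitute for $\Delta$ and solve for $\mathsf H(1)$. Finally, $\mathrm{KL}(\rho^+\|\pi)\le\mathsf H(1)$ by data processing. ∎

### 5.2 Stability of the Conditional Covariance

One draw of $y$ is enough to predict $C_y$ for almost every other draw.

**Lemma 5.2.** *Let $\rho$ be a law on $K$ with Poincaré constant $\delta$, and let $\bar C=\mathbb E_{y\sim\rho_1}C_y$. Then $C_y\approx_\Lambda\bar C$ with probability at least $1-e^{-2L}$ over $y\sim\rho_1$.*

*Proof.* Call a positive definite matrix field $M$ *stable* if
$$\sum_i(\partial_iM)M^{-1}(\partial_iM)\preceq4\psi M.\tag{5.1}$$
By Schur complements, (5.1) is a linear matrix inequality in $M$ and its derivatives. So stability is preserved by averaging, and also by constant congruences.

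*The field $C_y$ is stable.* Let $X$ be a centered sample of $\mu_y$, and let $\tilde X=C_y^{-1/2}X$. For a vector $v$, put $E=\mathbb E[(v\cdot X)\tilde X\tilde X^\top]$. By Cauchy–Schwarz and Fact 2.1,
$$\|E\|_F^4=\big(\mathbb E[(v\cdot X)\,\tilde X^\top E\tilde X]\big)^2\le v^\top C_yv\cdot4\psi\|E\|_F^2 .$$
Since $\partial_iC_y=\mathbb E[X_iXX^\top]$, the left side of (5.1) evaluated at $v$ equals $\|C_y^{1/2}E\|_F^2$. This is at most $\|E\|_F^2\le4\psi\,v^\top C_yv$.

Write $y=x+G$ with $x\sim\rho$, and put $M(x)=\mathbb EC_{x+G}$. We treat the two sources of randomness separately.

*Fluctuation due to $G$.* Fix $x$, and let $G$ be the endpoint of a Brownian motion on $[0,1]$. Let $M_t$ be the conditional expectation of $C_{x+G}$ at time $t$, normalized by a congruence so that $M_0=I$. Its diffusion coefficients $E_i$ satisfy $\sum_iE_iM_t^{-1}E_i\preceq4\psi M_t$.

For every nonzero integer $p$,
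$$\frac{d^2}{dt^2}\operatorname{Tr}(M+tE)^p\Big|_{t=0}\le p(p-1)\operatorname{Tr}(M^{p-1}EM^{-1}E).$$
Indeed, the left side is a sum of $p(p-1)$ terms $\operatorname{Tr}(M^jEM^{p-2-j}E)$, each with $j$ between $-1$ and $p-1$. Such a term is convex in $j$ and takes the same value at the two endpoints.

Itô's formula, with localization and Fatou's lemma, now gives $\mathbb E\operatorname{Tr}M_1^p\le ne^{4\psi p^2}$. Take $p=\pm\lceil\sqrt{L/\psi}\rceil$ and apply Markov's inequality. We get $C_{x+G}\approx_{\Lambda/2}M(x)$, except with probability $e^{-3L}$.

*Fluctuation due to $x$.* Normalize so that $\bar C=\mathbb EM(x)=I$. Let $x'$ be an independent copy of $x$, let $Z=M(x)-M(x')$, and choose an odd $p\in[L,2L]$. The entries of $Z^p$ have mean zero.

Diagonalizing $Z$ shows that $\|\partial(Z^p)\|_F^2\le p^2\operatorname{Tr}(Z^{2p-2}(\partial Z)^2)$. Stability gives $\sum_i(\partial_iM)^2\preceq4\psi\|M\|^2I$. The Poincaré inequality for $\rho\otimes\rho$ therefore yields
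$$\mathbb E\operatorname{Tr}Z^{2p}\le8\delta\psi p^2\,\mathbb E\big[\|M\|^2\operatorname{Tr}Z^{2p-2}\big].$$
Put $z=(\mathbb E\operatorname{Tr}Z^{2p})^{1/2p}$. By Jensen's inequality, $(\mathbb E\|M-I\|^{2p})^{1/2p}\le z$. Hölder's inequality then gives
$$z\le\sqrt{8\delta\psi}\;p\,n^{1/2p}(1+z).$$
So $z\le1/10$, and $\|M(x)-I\|\le1/2$ except with probability $5^{-2p}$. Combining the two estimates proves the lemma. ∎

### 5.3 Update and Invariant

The exceptional values of $y$ must be removed without losing the Poincaré inequality. A ground-state transform does this.

**Lemma 5.3.** *Let $\lambda$ have a smooth positive density and Poincaré constant $2$, and let $\Omega$ be a bounded open set. Suppose a nonzero Lipschitz function $\chi_0$ vanishes outside $\Omega$ and satisfies $\mathbb E_\lambda|\nabla\chi_0|^2\le e_0\,\mathbb E_\lambda\chi_0^2$, where $e_0\le1/18$. Then some law on $\Omega$ has Poincaré constant $3$ and is within total variation distance $2\sqrt{e_0}$ of $\lambda$.*

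*Proof.* Let $\chi\ge0$ be a first Dirichlet eigenfunction of $\Omega$ for the weight $\lambda$, with $\mathbb E_\lambda\chi^2=1$. Its eigenvalue $e_1$ is at most $e_0$. Then
$$\mathbb E_\lambda(1-\chi)^2\le2\operatorname{Var}_\lambda\chi\le4e_0 ,$$
so $\chi^2\lambda$ is within $2\sqrt{e_0}$ of $\lambda$.

Let $f$ satisfy $\mathbb E_\lambda[f\chi^2]=0$. The eigenvalue equation gives
$$\mathbb E_\lambda|\nabla(f\chi)|^2=e_1\mathbb E_\lambda[f^2\chi^2]+\mathbb E_\lambda[|\nabla f|^2\chi^2].$$
Also $(\mathbb E_\lambda f\chi)^2=(\mathbb E_\lambda f\chi(1-\chi))^2\le4e_0\,\mathbb E_\lambda[f^2\chi^2]$. The Poincaré inequality for $f\chi$ now gives
$$(1-6e_0)\,\mathbb E_\lambda[f^2\chi^2]\le2\,\mathbb E_\lambda[|\nabla f|^2\chi^2].\qquad∎$$

**Lemma 5.4.** *Let $\rho$ be $\eta$-tight. Draw $y\sim\rho_1$, and let $\widehat C\approx_2C_y$. With probability at least $1-\eta-e^{-2L}$, the law $\rho^+$ is within $\eta+e^{-L/3}$ of a law on $K$ with Poincaré matrix $\delta\Theta\widehat C$.*

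*Proof.* Let $\tilde\rho$ be the law that witnesses tightness, and let $\bar C$ be given by Lemma 5.2 for $\tilde\rho$. The law $\tilde\rho_1$ has Poincaré constant $1+\delta\le2$.

By (5.1) and Cauchy–Schwarz, $\log v^\top C_yv$ is $2\sqrt\psi$-Lipschitz in $y$ for every $v\neq0$. So the same is true of
$$\chi_0(y)=\min\Big\{1,\ \big(1+\log\Lambda-\log\|\bar C^{-1/2}C_y\bar C^{-1/2}\|\big)_+,\ (m+1-|y|)_+\Big\}.$$
This function equals $1$ outside a set of $\tilde\rho_1$-measure $e^{-L}$. Apply Lemma 5.3 with $\Omega=\{\chi_0>0\}$ and $e_0=8\psi e^{-L}$. It gives a law $\lambda'$ within $e^{-L/3}$ of $\tilde\rho_1$. This law has Poincaré constant $3$, and $C_y\preceq e\Lambda\bar C$ on its support.

The mixture $\rho'=\int\mu_y\,\lambda'(dy)$ is within $\eta+e^{-L/3}$ of $\rho^+$. For a test function $f$, let $\hat f(y)=\mathbb E_{\mu_y}f$. Then $\nabla\hat f=\operatorname{Cov}_{\mu_y}(x,f)$, so $|\nabla\hat f|^2\le\operatorname{Var}_{\mu_y}f$. By Fact 2.1,
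$$\operatorname{Var}_{\rho'}f=\mathbb E_{\lambda'}\operatorname{Var}_{\mu_y}f+\operatorname{Var}_{\lambda'}\hat f\le4\,\mathbb E_{\lambda'}\operatorname{Var}_{\mu_y}f\le4e\psi\Lambda\,\mathbb E_{\rho'}\big[\nabla f^\top\bar C\,\nabla f\big].$$
With the stated probability, the drawn point satisfies $\bar C\preceq\Lambda C_y\preceq2\Lambda\widehat C$. Finally, $8e\psi\Lambda^2\le\delta\Theta$. ∎

### 5.4 Algorithm and Complexity

---

**Figure 3.** LearnSteps

Set $\Sigma_0=I$ and $T=\lceil5L^2\rceil+1$. For $k=0,\dots,T-2$:

1. With fresh randomness, start at the origin and take proximal steps with covariances $\Sigma_0,\dots,\Sigma_{k-1}$. Call the result $x$.
2. Draw $y\sim N(x,\Sigma_k)$, and compute $\widehat C_k$ within a factor $2$ of the covariance of $\mu_{y,\Sigma_k}$.
3. Set $\Sigma_{k+1}=I+\Theta\widehat C_k$.

---

*Proof of Theorem 3.* Let $h_K$ be the support function of $K$. By symmetry, $|u\cdot x|\le h_K(u)$ on $K$. Hence
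$$|u|^2\le u^\top\Sigma_ku\le3\Theta\,h_K(u)^2 ,\tag{5.2}$$
which gives the two inclusions. Since $\Sigma_k\succeq I$, we also have $K\subseteq\sqrt m\,B$ in the coordinates where $\Sigma_k$ is the identity.

Let $\rho^{(k)}$ be the law after $k$ steps, given the chosen matrices. It is even. We claim that it is $ke^{-L/3}$-tight in the coordinates of $\Sigma_k$.

The claim holds for $k=0$, because $\rho^{(0)}$ is a point mass. Given the past, Step 1 draws a fresh sample of $\rho^{(k)}$. Lemma 5.4 and $\Sigma_{k+1}\succeq\Theta\widehat C_k$ therefore give the induction step. The total failure probability is negligible.

By data processing and convexity, $\mathrm{KL}(\rho^{(1)}\|\pi)\le m/2$. Iterating Lemma 5.1 gives
$$\mathrm{KL}(\rho^{(T)}\|\pi)\le me^{-L}+50Lm^2(T+1)e^{-L/3}.$$
Pinsker's inequality finishes the proof when $C_0$ is large. ∎

*Proof of Theorem 1.* Change coordinates so that $A^\top A=I$. Then $B\subseteq K\subseteq\sqrt m\,B$. We implement LearnSteps.

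For each $\Sigma_k$, compute a Cholesky factor and the Gram matrix $A\Sigma_kA^\top$. This takes $m^{2+o(1)}n^{\omega-2}$ operations. In the coordinates of $\Sigma_k$, (5.2) gives $\varrho B\subseteq K\subseteq\sqrt m\,B$ with $\varrho=(3\Theta)^{-1/2}$. Every center $y$ that occurs satisfies $|y|\le3\sqrt m$, except with negligible probability.

We stop with failure if this bound on $y$ is violated, if $\Sigma_k\not\succeq I$, or if a diagonal entry of the Gram matrix exceeds $3\Theta$. Otherwise, Lemma A.1 samples $\mu_y$ with negligible error in $m^{2+o(1)}$ expected operations.

Step 2 uses Theorem 2, with samples from Lemma A.1. It needs a lower bound on $C_y$. Let $t=1/(20m)$, let $u$ be a unit vector, and let $X\sim\mu_y$. The maps $x\mapsto(1-t)x\pm t\varrho u$ send $K$ into $K$ and change $|x-y|^2/2$ by at most $8tm$. So the images of $X$ have densities at most twice that of $\mu_y$. Averaging over the two signs gives $u^\top C_yu\ge t^2\varrho^2/2$. Since $C_y\preceq I$, Theorem 2 applies with $\kappa=m^{O(1)}$.

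LearnSteps makes polylogarithmically many calls of each kind. Its expected cost is therefore $m^{2+o(1)}n^{\omega-2}$, and it can be coupled with the exact procedure except with probability $m^{-c-1}$.

Apply Theorem 3 with $c+6$ in place of $c$. Each further run of the $T$ steps costs $m^{2+o(1)}$ and gives a point within $m^{-c-6}$ of uniform. Finally, apply Theorem 2 to $\pi$ with these points. It uses at most $m^5$ of them, so their errors add up to at most $m^{-c-1}$. ∎

## References

- [ACO26] *Approaching Cubic Oracle Calls for Isotropic Rounding.* Manuscript from a project of Y. P. Liu, R. Peng, A. Stepin and C. Tang, October 4, 2026.
- [ADV+25] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
- [BBN03] K. Ball, F. Barthe, A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119, 2003.
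- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [BH74] J. Bunch, J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* 28, 1974.
- [CCSW22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022.
- [CFM04] D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.
- [CV18] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.* 47, 2018.
- [DFK91] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23, 2013.
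- [GSTY26] A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.
- [HS94] B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74, 1994.
- [HT21] D. Huang, J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli* 27, 2021.
- [IMH82] O. Ibarra, S. Moran, R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* 3, 1982.
- [JLLV26] H. Jia, A. Laddha, Y. T. Lee, S. Vempala. Reducing isotropy and volume to KLS: faster rounding and volume algorithms. *J. ACM* 73, 2026.
- [KLS95] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.
- [KN12] R. Kannan, H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.* 37, 2012.
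- [KV25] Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. STOC 2025.
- [Let26] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. Preprint, 2026.
- [LPST26] Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.
- [Lu26] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- [LV06] L. Lovász, S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *JCSS* 72, 2006.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30, 2007.
- [LV18] Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. STOC 2018.
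- [McC97] R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- [MSWW26] S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
- [MV19] O. Mangoubi, N. Vishnoi. Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. FOCS 2019.
- [MW26] P. Monmarché, L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086.
- [NPSS06] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134, 2006.
- [OAI26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.
- [PP14] A. Pakman, L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *J. Comput. Graph. Stat.* 23, 2014.
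- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- [Wib25] A. Wibisono. Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. COLT 2025.

## A Sampling a Restricted Gaussian

This appendix implements one proximal step without a warm start. As in Section 5, $L=C_0\log m$.

**Lemma A.1.** *Let $K=\{x:\|Ax\|_\infty\le1\}$ satisfy $\varrho B\subseteq K\subseteq\sqrt m\,B$, where $m^{-O(1)}\le\varrho\le1$. Let $|y|\le3\sqrt m$, and suppose $AA^\top$ is given. Then $\mu=\mu_{y,I}$ can be sampled within total variation distance $e^{-L}$ in $O(m^2L^2/\varrho)$ expected operations.*

*Proof.* Let $V(x)=|x-y|^2/2$. One *round* draws a velocity $v\sim N(0,I)$ and follows
$$\dot x=v,\qquad\dot v=-\nabla V(x)$$
for an exponential time of mean $1$. At a facet with inward unit normal $\mathsf n$, the component $v\cdot\mathsf n$ is replaced by an independent variable $\zeta>0$ with density $\zeta e^{-\zeta^2/2}$. We start from the uniform law on $\varrho B$, whose density is at most $e^{O(mL)}$ times that of $\mu$.

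*Invariance.* Let $\hat\mu=\mu\otimes N(0,I)$. Free motion preserves the density of $\hat\mu$. The collision rule carries the arriving flux $|v\cdot\mathsf n|\hat\mu$ to the departing flux.

Stop the process if collisions accumulate or if a ridge is hit. By path reversal, the stopped process started from $\hat\mu$ has law at most $\hat\mu$ at all times, and its collision intensity is at most the flux. The flux is finite and gives no mass to ridges. So the process is almost surely never stopped, and $\hat\mu$ is invariant. All laws below have bounded density with respect to $\hat\mu$.

*Contraction.* Suppose a round starts with relative entropy $\mathsf H_0$. Let $\bar\rho$ be the law of $(x,v)$ at its end. Write
$$\mathrm{KL}(\bar\rho\|\hat\mu)=\mathsf H_x+\mathsf H_v\le\mathsf H_0 ,$$
where $\mathsf H_x$ is the relative entropy of the position and $\mathsf H_v$ is the conditional relative entropy of the velocity. Because the duration is exponential, $\bar\rho$ is also the expected occupation measure of the round.

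Let $\Phi$ be the Brenier map from the position law of $\bar\rho$ to $\mu$. It is the gradient of a convex function on $\mathbb R^n$ and takes values in $K$. Suppose first that $\Phi$ is smooth, and consider
$$g(x,v)=v\cdot(x-\Phi(x)).$$
Initially $g$ has mean zero. A collision adds a positive multiple of $\mathsf n$ to $v$, and $\mathsf n\cdot(x-\Phi(x))\le0$ on the facet. So collisions do not increase $g$. Differentiating along the free motion and using convexity of $V$, we obtain
$$\mathbb E_{\bar\rho}\,g\le\mathbb E_{\bar\rho}\big[|v|^2-v^\top\nabla\Phi\,v+V(\Phi(x))-V(x)\big].\tag{A.1}$$
For general $\Phi$, apply this argument to its mollifications. They take values in $K$ and have positive semidefinite Jacobians. Fatou's lemma gives (A.1) with the almost-everywhere Jacobian.

The Monge–Ampère equation [McC97] gives
$$\mathbb E_{\bar\rho}[V(\Phi(x))-V(x)]=\mathbb E_{\bar\rho}\log\det\nabla\Phi-\mathsf H_x .$$
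Given $x$, the velocity has nonnegative relative entropy with respect to $N(0,\nabla\Phi(x)^{-1})$. Averaging over $x$, this says
$$\mathbb E_{\bar\rho}\big[|v|^2-v^\top\nabla\Phi\,v+\log\det\nabla\Phi\big]\le2\mathsf H_v .$$
So the right side of (A.1) is at most $2\mathsf H_v-\mathsf H_x$.

By Fact 2.2, $\mathbb E|x-\Phi(x)|^2\le2\mathsf H_x$ and $\mathbb E\big|\mathbb E[v\mid x]\big|^2\le2\mathsf H_v$. So the left side of (A.1) is at least $-2\sqrt{\mathsf H_x\mathsf H_v}$. It follows that $\mathsf H_x\le8\mathsf H_v$, and therefore $\mathsf H_x\le\frac89\mathsf H_0$. By Pinsker's inequality, $O(L)$ rounds suffice.

*Cost.* The entropy inequality gives $\mathbb E_{\bar\rho}|v|^2\le4\mathsf H_v+2n=O(mL)$. Consider the quantity $v\cdot x$. Its derivative during free motion is at most $|v|^2+3m$. Its mean is zero at the start of a round and at least $-O(mL)$ at the end.

Each collision lowers $v\cdot x$ by at least $\varrho\zeta$, because every facet is at distance at least $\varrho$ from the origin. Since $\mathbb E\zeta>1$, a round has $O(mL/\varrho)$ collisions in expectation.

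We maintain $x$, $v$, $Ax$ and $Av$. Between collisions, each coordinate of $Ax$ is a constant plus a sinusoid, so the next collision is found in $O(m)$ operations. A collision changes $Av$ by a multiple of one column of $AA^\top$. Starting a round costs $O(mn)$. Summing over the $O(L)$ rounds gives the stated bound. ∎
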